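# Total-Order and Partial-Order Planning with Free Goal Selection: Factorial Gaps in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minton, Bresina, and Drummond proved that the search tree of their partial-order planner UA is never larger than that of their total-order planner TO, provided that both select goals by the same function of the goal set. We ask what remains of this advantage when each planner selects goals in the way that suits it best. For unsolvable propositional problems, where the whole tree must be searched, the worst case is symmetric. If either planner has a tree of $n$ plans, then the other has a tree of at most $n!$ plans, and in each direction some problems require $(n!)^{1-o(1)}$. In particular, TO with the standard fewest-alternatives rule can have a tree of linear size while UA's tree is nearly factorial under every rule. An exponential separation also holds against a Tweak-like planner and against causal-link planners. For solvable problems no such upper bound exists: on one five-operator problem, TO has a tree of six plans and every tree for UA is infinite.

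## 1. Introduction

One of the clearest arguments for least commitment in planning is a theorem of Minton, Bresina, and Drummond (1994). They defined two planners that differ only in how they order a new step, and showed that the partial-order planner, UA, never has a larger search tree than the total-order planner, TO. Each plan generated by UA stands for a set of plans generated by TO, and these sets do not overlap.

The theorem holds goal selection fixed. Both planners choose their next goal by the same function, which sees only the set of unachieved goals. This assumption is less neutral than it looks. A total-order planner knows which goal comes first in its plan, and how many places are available for a step that achieves it. It can therefore work on different goals in different linearizations, whereas a partial-order planner must make one choice for all of them. Under the assumption, TO pays for its orderings and may not consult them when choosing a goal.

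This paper compares the two planners when each uses its best goal selection rule. One might expect UA to keep its advantage, or nearly so, by imitating whatever TO does. We show that it cannot. There are unsolvable problems on which TO, using a familiar domain-independent rule, generates at most $n$ plans, while UA generates $(n!)^{1-o(1)}$ plans however it selects goals. We also prove that on unsolvable problems neither planner can do worse than the factorial of the other. Thus, to first order in the exponent, the most that can be lost by adopting partial orders equals the most that can be gained.

We then turn to solvable problems. There UA can lose exponentially or more under breadth-first search, depth-first search, and iterative sampling, and its search tree can be unavoidably infinite when TO's is finite. Finally, we show that an exponential loss is shared by planners that are less committed than UA, even with very small operators.

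## 2. Terminology

We use the propositional language of Minton et al. (1994). An *operator* has preconditions, added conditions, and deleted conditions, and it may delete only its own preconditions. A *problem* consists of a finite operator library, an initial state, and a set of propositions to be achieved.

A *plan* is a partially ordered set of *steps*, each an instance of an operator. Every plan begins with an initial step, which adds the initial state, and ends with a final step, which requires the propositions to be achieved. The *length* of a plan counts its other steps. A *linearization* is a total order on the steps that extends the plan's order.

In a totally ordered plan, precondition $c$ of step $s$ is *true* if some earlier step adds $c$ and no step between that one and $s$ deletes it. Otherwise the pair $(s,c)$ is a *goal*; we write just $c$ when $s$ is clear. The *last deleter* for $(s,c)$ is the latest step before $s$ that deletes $c$, or the initial step if there is none. A plan is a *solution* if none of its linearizations has a goal. A problem without a solution is *unsolvable*.

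Two steps are *dependent* if one adds or deletes a precondition of the other, or if one adds a condition that the other deletes.

## 3. Two Planners and Their Goals

Both planners start from the plan of length zero. Given a plan that is not a solution, they select one goal $(s,c)$. For each library operator that adds $c$, they create a new step and proceed as follows.

- **TO** generates one child for each position of the new step between the last deleter and $s$.
- **UA** orders the new step after the last deleter and before $s$. Then, as long as some step dependent on the new one is unordered with respect to it, UA branches on the order of the two. Each outcome is a child.

If no library operator adds $c$, the plan is a dead end. Since UA orders all dependent steps, the linearizations of one of its plans all have the same goals and last deleters (Appendix A.1).

A *goal selection rule* chooses a goal at each node of the search tree. It may inspect the plan, its derivation, and the problem, and we place no limit on its running time. A planner and a rule together determine a search tree. We write $size_{TO}(\Pi)$ and $size_{UA}(\Pi)$ for the smallest number of nodes in the planner's tree on problem $\Pi$, over all rules. These numbers may be infinite.

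One rule will be of particular interest. The *cost* of a goal is the number of children that selecting it would produce. The *fewest alternatives first* rule, FAF, selects a goal of least cost (Joslin & Pollack, 1994; Tsuneto, Nau, & Hendler, 1997). Our results on FAF hold however ties are broken.

## 4. Search Space Comparison

In this section all problems are unsolvable. A planner must then generate its whole tree before reporting failure, so tree size measures the work done under any search strategy. Section 5 shows how the same costs arise inside solvable problems.

### 4.1 A Factorial Ceiling

**Simulation Theorem:** Let $\Pi$ be unsolvable. If one of TO and UA has a search tree of $n$ nodes on $\Pi$ under some rule, then the other has a search tree of at most $n!$ nodes under some rule.

In particular, the two planners can be made to halt on exactly the same unsolvable problems.

The difficult direction is for UA to imitate TO. UA can pretend that its plan is one particular linearization and select the goal that TO would select there. But some of the resulting children may contradict the pretence. In those children UA has to switch to another branch of TO's tree, carrying along steps that the new branch never introduced.

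The proof, in Appendix A.2, shows that these extra steps do no harm, and that no node of TO's tree has to be imitated twice on one branch. A single branch of UA's tree may nevertheless have to visit almost all of TO's tree. Section 4.3 shows that this really happens.

### 4.2 When Partial Orders Win

To defeat every rule for TO, it is enough to give it no choice of goal. The *fence problem* has operators $B_i$ and $C_i$ for $1\le i\le m$. Operator $B_i$ requires $p_i$ and adds $q_i$. Operator $C_i$ requires and deletes $q_{i+1}$, and adds $p_i$. The initial state is $\{q_2,\dots,q_{m+1}\}$, and the final step requires $q_1,\dots,q_{m+1}$.

Achieving $q_1$ takes $B_1$, which takes $C_1$, which destroys $q_2$. This continues until $C_m$ destroys $q_{m+1}$, which cannot be restored, so the problem is unsolvable. In both planners every plan has exactly one goal, and the steps are introduced in the order $B_1,C_1,B_2,C_2,\dots$.

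The only orderings required are $C_i\prec B_i$ and $C_i\prec B_{i+1}$, and these cover all dependent pairs. Hence UA's tree is a path of $2m+1$ nodes. TO generates every linearization of UA's last plan, including the $(m!)^2$ in which all the $C_i$ precede all the $B_i$. Therefore

$$size_{UA}=2m+1,\qquad size_{TO}\ge (m!)^2. \tag{1}$$

### 4.3 When Total Orders Win

The opposite separation uses a problem shaped like a knockout tournament. Its skeleton is adapted from Cook's hard examples for analytic tableaux (see Section 7).

Fix $d\ge2$ and $L\ge0$, and let $N=2^d$. A *vertex* is a binary string of length at most $d$, and $\varepsilon$ is the empty string. The $N$ vertices of length $d$ are *players*. For $u\ne\varepsilon$, the *parent* of $u$ is obtained by removing its last bit, and its sibling $\bar u$ by changing that bit. The *rivals* of a vertex are the siblings of its nonempty prefixes, so each player has $d$ rivals.

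Table 1 gives the operators of the *tournament problem* $\Pi(d,L)$. The initial state consists of $z$, every $t_u$, and every $q_{\ell,i}$ with $i\ge1$. The final step requires $h_\varepsilon$.

| Operator | Indices | Requires | Adds | Deletes |
|---|---|---|---|---|
| $Y_v$ | $v$ not a player | $g_{v0},\,g_{v1}$ | $h_v$ | |
| $Y_\ell$ | $\ell$ a player | $q_{\ell,0},\dots,q_{\ell,L}$ | $h_\ell$ | |
| $X_u$ | $u\ne\varepsilon$ | $h_u,\,t_u$ | $g_u$ | |
| $W_{\ell,i}$ | $\ell$ a player, $1\le i\le L$ | $q_{\ell,i},\,z$ | $q_{\ell,i-1},\,z$ | $q_{\ell,i}$ |
| $A^b_{\ell,u}$ | $u$ a rival of player $\ell$, $b\in\{0,1\}$ | $t_u$ | $q_{\ell,L}$ | $t_u$ |
| $D_v^j$ | $v$ any vertex, $1\le j\le d$ | $\bot$ | $h_v$ | |

Table 1: The tournament problem. No operator adds $\bot$ or any $t_u$.

Before $Y_\ell$ can be executed, a plan must run through the chain $W_{\ell,1},\dots,W_{\ell,L}$ and then some $A^b_{\ell,u}$. That step uses up $t_u$, so it must follow $X_u$. In effect, every player has to come after one of its rivals. This is impossible, since always following the earlier of $X_{v0}$ and $X_{v1}$ leads from $\varepsilon$ to a player that comes before all its rivals.

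The other features have simple purposes. The proposition $z$ makes all $W$ steps dependent on one another. The *decoys* $D^j_v$ can never be executed, and serve only to raise the cost of $h_v$ for FAF.

**Tournament Theorem:** For $d\ge2$, $L\ge0$, and $N=2^d$, the problem $\Pi(d,L)$ is unsolvable, and:

1. With FAF, the tree of TO has exactly $N(L+4d+5)-d-3$ nodes.
2. With any goal selection rule, the number of nodes in the tree of UA is at least
$$2^{N-1}\,\frac{(NL)!}{(L!)^N}.$$

The first quantity is just $N$ more than the number of operators. TO does well because inserting $X_{v0}$ and $X_{v1}$ forces it to decide which comes first, although the two are not dependent. It then works only on the earlier one. Each branch of its tree examines a single player.

UA leaves these two steps unordered, so it does not know which player to examine. Whichever player it tries, some child places that player after a rival, and this can continue until every player has been tried. Work that TO divides among $N$ branches accumulates on one branch of UA's tree, where the $N$ chains must also be interleaved in every possible way. Appendices A.3 and A.4 give the proofs.

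The plans counted in part 2 differ in their operators or orderings, so duplicate detection would not help. Moreover, by the theorem of Minton et al., the same lower bound applies to TO under any rule that sees only the goal set. TO owes its gain to consulting its orderings when it selects goals.

### 4.4 The Worst-Case Gap

Among unsolvable problems, let $G_{UA}(n)$ be the largest value of $size_{UA}$ subject to $size_{TO}\le n$. Define $G_{TO}(n)$ by exchanging the planners.

**Gap Theorem:** Both $G_{UA}(n)$ and $G_{TO}(n)$ lie between $\exp(n\ln n-O(n\ln\ln n))$ and $n!$. Hence both are $(n!)^{1-o(1)}$.

**Proof:** The upper bounds are the Simulation Theorem. Taking $m=\lfloor (n-1)/2\rfloor$ in (1) gives $\ln G_{TO}(n)\ge n\ln n-O(n)$.

For $G_{UA}$ and large $n$, take the largest $d$ with $2^d(d^2+4d+5)\le n$, and let $L=\lfloor n/N\rfloor-4d-5$. Then $size_{TO}(\Pi(d,L))\le n$. We have $n/N=\Theta(d^2)$ and $d=\Theta(\ln n)$, so

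$$\ln N=\ln n-O(\ln\ln n),\qquad NL\ge n-N(4d+6)=n-O(n/\ln n).$$

By the Tournament Theorem, $size_{UA}\ge (NL/e)^{NL}/L^{NL}=(N/e)^{NL}$. Taking logarithms gives the bound. *Q.E.D.*

## 5. The Role of Search Strategies

On a solvable problem a planner may stop before generating its whole tree. It must still pay for the failing subtrees that it enters, and the tournament can be made into such a subtree.

Let $M=N(L+5)$. Extend $\Pi(d,L)$ with operators $E_1,\dots,E_M$, where $E_i$ requires $e_i$ and adds $e_{i-1}$. Here $e_0=h_\varepsilon$, and $e_M$ is initially true. In both planners the root acquires one new branch, a path that reaches a solution at depth $M$. The rest of the tree is unchanged, since $h_\varepsilon$ is never a goal again.

TO with FAF now has fewer than $2N(L+4d+5)$ nodes in its entire tree. For UA, the plans counted in the Tournament Theorem lie below $Y_\varepsilon$ at depths less than $M$ (Appendix A.4). Under any goal selection rule, breadth-first search and iterative deepening generate all of them. Depth-first search, with randomly ordered children and a depth limit of at least $M$, generates all of them whenever it tries $Y_\varepsilon$ before $E_1$. This happens with probability $1/2$.

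Solvable problems also allow a second effect: a well-chosen goal can make other goals disappear. This defeats both iterative sampling, which repeatedly descends from the root through uniformly random children, and the Simulation Theorem. Let $\Gamma_m$ have the operators in Table 2, initial state $\{r\}$, and a final step that requires $g_1,\dots,g_m$.

| Operator | Requires | Adds | Deletes |
|---|---|---|---|
| $Use_i$, $1\le i\le m$ | $p$ | $g_i$ | |
| $Make$ | $r$ | $p$ | $r$ |
| $Out$ | $r$ | $r'$ | $r$ |
| $In$ | $r'$ | $r$ | $r'$ |

Table 2: The problem $\Gamma_m$. One resource can be moved back and forth, or consumed.

**Divergence Theorem:** Let $m\ge2$. There is a rule under which every branch of TO's tree on $\Gamma_m$ ends in a solution at depth $m+1$. Under every rule, UA's tree on $\Gamma_m$ is infinite, and a random descent reaches a solution with probability exactly $2^{1-m}$.

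TO's rule is to achieve the goals of the final step first and then to select the earliest remaining goal. A single $Make$ placed before the earliest $Use_i$ serves them all. UA has no earliest $Use_i$ to select. The proof is in Appendix A.5.

For $m=2$, TO's tree has six nodes. For general $m$, iterative sampling with a depth limit of at least $m+1$ needs one descent with TO, and an expected $2^{m-1}$ descents with UA.

## 6. Extending the Results

### 6.1 Less Committed Planners

UA orders the $W$ steps although their order across players is irrelevant, and $Y_\ell$ has many preconditions. It is natural to suspect that the separation depends on these features. Our factorial bound uses them, but an exponential bound does not. In $\Pi(d,0)$ there are no $W$ operators, and each operator has at most two preconditions, one added condition, and at most one deleted condition.

We consider two further kinds of planner. Both may achieve a precondition with a new step or an existing one.

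- The Tweak-like planner **MT** (Minton et al., 1994, after Chapman, 1987) selects a precondition that fails in some linearization and orders an achiever before it. For each deleter that might intervene, one of its alternatives is to order that deleter after the step that needs the condition.
- A **causal-link planner**, such as propositional SNLP (McAllester & Rosenblitt, 1991) or UCPOP (Penberthy & Weld, 1992), selects a *flaw* and generates all its consistent repairs. A flaw is a precondition with no link from an achiever, or a *threat*: a step that might fall inside a link and delete its condition (or, in SNLP, add it). A threat is repaired by ordering the step before or after the link.

We take these planners in their basic forms, without additional pruning.

**Least-Commitment Theorem:** On $\Pi(d,0)$, with $d\ge2$ and $N=2^d$, the search trees of UA, MT, and the causal-link planners have at least $2^{N-1}$ nodes under every goal or flaw selection rule. The tree of TO with FAF has fewer than $N(4d+5)$ nodes.

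In terms of the size $n$ of TO's tree, the lower bound is $2^{\Omega(n/\log n)}$. For $d=7$, TO generates 4,214 plans and each of the others generates at least $2^{127}$. The proof is in Appendix A.6.

### 6.2 Optional Commitments

What these planners lack is a way to branch on an ordering that no interaction calls for. Suppose that UA may, instead of selecting a goal, *split* a plan by choosing any two unordered steps and generating a child for each order.

The smallest tree of this planner has at most $\min(size_{UA},\,2\,size_{TO})$ nodes. For the first bound it never splits. For the second it selects TO's goal, and splits each child until it is totally ordered. By the Extension Lemma (Appendix A.1), the resulting plans are exactly TO's children, and a binary tree of splits with $k$ leaves has $2k-1$ nodes. This observation does not tell us how to find good splits, but it identifies their absence as the source of UA's loss.

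## 7. Related Work

Minton et al. (1994) showed that partial orders can support better informed *ordering* decisions. Our results describe a complementary effect, in which total orders support better informed *goal* decisions. They also showed that MT can have a larger tree than TO, because its plans can share linearizations. UA is free of that kind of redundancy, which is why their dominance theorem holds for it. Barrett and Weld (1994) explained the advantages of partial orders in terms of subgoal serializability.

Several studies have found that early commitment sometimes helps. Kambhampati, Knoblock, and Yang (1995) showed experimentally that extra orderings can pay for themselves by reducing the branching of later establishment decisions. The splits of Section 6.2 are their pre-ordering refinements. Veloso and Blythe (1994) and Veloso and Stone (1995) gave domains that favor eager commitment in planners that maintain a simulated world state. These studies compare particular control strategies. Our lower bounds hold for all goal selection rules, and TO and UA differ in nothing except how they order a new step.

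Goal selection has a literature of its own. Joslin and Pollack (1994) studied least-cost selection. Tsuneto et al. (1997) showed that different refinement strategies can turn one AND/OR graph into search trees of exponentially different sizes. The closest precedent for our question is a remark of Pollack, Joslin, and Paolucci (1997): a dominance result of Peot and Smith (1993) on delaying threats holds under LIFO or FIFO goal selection, but not under least-cost selection. We know of no earlier comparison of TO and UA in which each has its optimal rule.

The idea behind the tournament comes from proof complexity. Cook's clause sets place a separate variable at each internal vertex of a binary tree and a clause at each leaf. They have short tree resolution refutations but need exponentially larger clausal tableaux (Cook & Reckhow, 1974; Urquhart, 1995; see also Arai, Pitassi, & Urquhart, 2006). D'Agostino (1992) showed that tableaux can be worse than truth tables, and traced this to the absence of a cut rule. In our construction, TO's choice between two orders of independent steps acts as a cut, and the factor $2^{N-1}$ is the analogue of Cook's bound. What we add is the realization of this effect in planners, under a standard rule, together with the chains that raise it to a factorial and the matching upper bound. The embeddings used in that upper bound resemble those in the universality proof for the database chase (Fagin, Kolaitis, Miller, & Popa, 2005).

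## 8. Conclusions

The guarantee that UA's search tree is no larger than TO's depends on a shared goal selection rule. When each planner uses its best rule, the worst-case gap on unsolvable propositional problems is $(n!)^{1-o(1)}$ in both directions. On solvable problems, UA's tree can be infinite under every rule although TO never needs to backtrack.

These are worst-case results on constructed problems, and they do not say which effect is more common in practice. We have also not determined the exact gap in TO's favor for operators of bounded size, where our bounds are $2^{\Omega(n/\log n)}$ and $n!$. They do show that an ordering which is unnecessary for a plan's correctness can be valuable to the search, because it tells the planner which goal to work on next.

## Appendix A. Proofs

### A.1 Extension Lemma

The following facts are essentially those used by Minton et al. (1994).

**Extension Lemma:** Let $P$ be a plan generated by TO or UA.

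(a) Every two dependent steps of $P$ are ordered. Whether a given step makes a given precondition true, and which step is the last deleter, do not depend on the linearization.

(b) Suppose that goal $(s,c)$ is selected and operator $o$ adds $c$. Consider the sequences obtained from a linearization of $P$ by inserting a new instance of $o$ between the last deleter and $s$. The linearization sets of the children that use $o$ partition these sequences.

(c) For UA, the order of $P$ is generated by its orderings between dependent steps and by the positions of the initial and final steps.

**Proof:** Both planners order each new step against all steps dependent on it. Thus all adders and deleters of a precondition $c$ of $s$ are ordered against $s$. Each deleter of $c$ is ordered against the adders of $c$ and, since it requires $c$, against the other deleters. This gives (a).

For TO, (b) is the definition. UA first forms a partial order whose linearizations are exactly the stated sequences. Each subsequent branching divides the current linearizations into two nonempty classes. This gives (b).

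Finally, UA orders a new step only against the initial step and steps dependent on it, which include $s$ and any deleter of $c$. This gives (c). *Q.E.D.*

### A.2 Proof of the Simulation Theorem

Call the number of library operators that add a goal's proposition the *weight* of the goal.

**Counting Lemma:** Suppose that on every branch of a tree of TO or UA, the weights of the selected goals sum to at most $m$. Then the tree has at most $\sum_{j=0}^m j!$ nodes.

**Proof:** Let $f(k,m)=\sum_{j=0}^m (k+j)!/k!$. This function is nondecreasing in $k$, and for $m\ge1$ it satisfies

$$f(k,m)=1+(k+1)f(k+1,m-1).$$

It follows that $f(k+1,j+1)\ge2f(k+1,j)$, and hence that $a\,f(k+1,m-a)\le f(k+1,m-1)$ for $1\le a\le m$.

Consider a plan of length $k$ with $x$ linearizations, such that the weights on every branch starting from it sum to at most $m$. We show by induction on $m$ that its subtree has at most $x\,f(k,m)$ nodes. Let its selected goal have weight $a$. If $a=0$, the subtree is a single node. Otherwise, by Extension Lemma (b), the children have at most $a(k+1)x$ linearizations in total. The size of the subtree is then at most

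$$1+a(k+1)x\,f(k+1,m-a)\le x\,f(k,m).$$

At the root, $k=0$ and $x=1$. *Q.E.D.*

**Proof of the theorem:** Let $\mathcal R$ be the given tree of the first planner. At a node $\nu$ of $\mathcal R$, let $P_\nu$ be the plan, $(s_\nu,c_\nu)$ the selected goal, and $a_\nu$ its weight. Every node has a goal, because the problem is unsolvable. Node $\nu$ has at least $a_\nu$ children, so $\sum_\nu a_\nu\le n-1$.

We construct a rule for the second planner. Each of its plans $Q$ carries a *record*, a partial function $\omega$ from nodes of $\mathcal R$ to steps of $Q$. The record is empty at the root, children inherit it, and entries are never changed. An entry will be made for a node only when all its proper ancestors have entries.

If all proper ancestors of $\nu$ have entries, define a map $\varphi_\nu$ from the steps of $P_\nu$ to the steps of $Q$. It sends the initial and final steps to their counterparts. For each proper ancestor $\mu$, it sends the step introduced on leaving $\mu$ to $\omega(\mu)$. Once defined, $\varphi_\nu$ stays the same in all descendants of $Q$. We maintain the following invariant.

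> (∗) If $\omega(\nu)$ is defined, then it adds $c_\nu$. In every linearization of $Q$ it precedes $\varphi_\nu(s_\nu)$, and no deleter of $c_\nu$ in the image of $\varphi_\nu$ lies between the two.

Linearizations of a child restrict to linearizations of its parent, so inherited entries continue to satisfy (∗).

To select a goal in $Q$, fix any linearization $\lambda$ of $Q$. Say that $\nu$ *fits* if $\varphi_\nu$ is defined, is injective, preserves operators, and pulls $\lambda$ back to a linearization of $P_\nu$. The root of $\mathcal R$ fits. Starting there, we walk down through fitting nodes. At node $\nu$ there are three cases.

1. *The entry $\omega(\nu)$ is undefined, and $(\varphi_\nu(s_\nu),c_\nu)$ is a goal of $Q$.* Stop and select this goal. In each child of $Q$, set $\omega(\nu)$ to the new step. This entry satisfies (∗) by Extension Lemma (b).

2. *The entry $\omega(\nu)$ is undefined, and that precondition is true in $Q$.* Set $\omega(\nu)$ to a step that makes it true. This entry satisfies (∗) by Extension Lemma (a). Continue with case 3.

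3. *The entry $\omega(\nu)$ is defined.* It cannot be in the image of $\varphi_\nu$, since (∗) would then make $(s_\nu,c_\nu)$ true in a linearization of $P_\nu$. So it is an instance of a library operator. By (∗), it lies in $\lambda$ between the images of the last deleter for $(s_\nu,c_\nu)$ and of $s_\nu$. By Extension Lemma (b), some child of $\nu$ that uses this operator fits. Move to that child.

Since $\mathcal R$ is finite, the walk ends in case 1, and the rule is well defined. When a walk stops at $\nu$, the selected goal has weight $a_\nu$, and $\omega(\nu)$ is defined in all proper descendants of $Q$. Hence, along any branch of the new tree, the walks stop at different nodes, and the selected weights sum to at most $n-1$. By the Counting Lemma, the new tree has at most $\sum_{j<n}j!\le n!$ nodes. *Q.E.D.*

### A.3 Unsolvability of the Tournament, and the Tree of TO

**Unsolvability:** Suppose there is a totally ordered solution. It contains no decoy, so it contains $Y_\varepsilon$. Given an occurrence of $Y_v$ with $v$ not a player, choose occurrences of $X_{v0}$ and $X_{v1}$ before it. If $X_u$ is the earlier of these, choose an occurrence of $Y_u$ before $X_u$ and repeat. We arrive at an occurrence of some $Y_\ell$ that precedes an occurrence of $X_u$ for every rival $u$ of the player $\ell$.

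Since $q_{\ell,0}$ is initially false, a library step that adds it precedes this $Y_\ell$. Whenever $W_{\ell,i}$ precedes $Y_\ell$, so does a library step that restores $q_{\ell,i}$. By induction, some $A^b_{\ell,u}$ precedes $Y_\ell$. Then $t_u$ is false at the later occurrence of $X_u$, a contradiction. *Q.E.D.*

**Proof of part 1:** Say that a step is *in front* if it immediately follows the initial step. A plan is *ready at $v$* if:

- its library steps are $Y_w$, $X_{w0}$, and $X_{w1}$ for the proper prefixes $w$ of $v$;
- $X_v$ is in front, unless $v=\varepsilon$; and
- its goals are $h_v$ and the $h_u$ for the rivals $u$ of $v$.

The root is ready at $\varepsilon$. Consider a plan that is ready at $v$. Each rival's goal $h_u$ has $d+1$ adders and at least two positions, so it costs at least $2d+2$, both here and in the descendants considered below. Each goal selected below costs at most $2d$, so the rivals' goals never compete with it.

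FAF first selects $h_v$, at cost $d+1$. Of the children, $d$ contain a decoy. They have the goal $\bot$, of cost zero, and are dead ends. The remaining child has $Y_v$ in front.

Suppose that $v$ is not a player. The goals $g_{v0}$ and $g_{v1}$ both cost 1. By symmetry, assume that FAF selects $g_{v0}$, which puts $X_{v0}$ in front. Now $h_{v0}$ costs $d+1\ge3$ and $g_{v1}$ costs 2, so FAF selects $g_{v1}$. One child is ready at $v0$ and the other at $v1$. This case adds three nodes.

Suppose that $v$ is a player $\ell$. The only new goal is $q_{\ell,0}$. For $i=1,\dots,L$ in turn, FAF inserts $W_{\ell,i}$ in the single available position, immediately before $Y_\ell$, and the goal $q_{\ell,i-1}$ is replaced by $q_{\ell,i}$. The goal $q_{\ell,L}$ then has one position and $2d$ adders. In each of the $2d$ children, some $A^b_{\ell,u}$ precedes $X_u$. This creates the goal $t_u$, of cost zero, so the child is a dead end. This case adds $L+2d$ nodes.

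Summing over the $2N-1$ vertices, the size of the tree is

$$1+(2N-1)(d+1)+3(N-1)+N(L+2d)=N(L+4d+5)-d-3.$$

*Q.E.D.*

### A.4 The Tree of UA

We define *arrows* between operators, for all indices at which both operators exist:

$$X_{v0}\to Y_v,\qquad X_{v1}\to Y_v,\qquad Y_u\to X_u,\qquad X_u\to A^b_{\ell,u},\qquad A^b_{\ell,u}\to Y_\ell,$$

$$W_{\ell,i}\to W_{\ell,i+1},\qquad W_{\ell,L}\to A^b_{\ell,u},\qquad W_{\ell,i}\to Y_\ell.$$

A *shuffle* is a total order on all the $W$ operators that respects the arrows among them. There are $(NL)!/(L!)^N$ shuffles.

We say that $A^b_{\ell,u}$ *belongs to* $\ell$ and *names* $u$. A set of operators is *admissible* if it contains no decoy, its $A$ operators belong to different players, and they name vertices with pairwise different parents. In particular, no vertex is named twice.

**Schedule Lemma:** Let $\Sigma$ be admissible and let $\sigma$ be a shuffle. Any two dependent members of $\Sigma$ are joined by an arrow or are both $W$ operators. Furthermore, some total order on $\Sigma$ respects $\sigma$ and all the arrows.

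**Proof:** We list the members of $\Sigma$ that can mention each proposition.

- For $g_u$: $X_u$ and $Y_v$, where $v$ is the parent of $u$.
- For $h_u$: $Y_u$ and $X_u$.
- For $t_u$: $X_u$ and at most one $A$ operator.
- For $q_{\ell,i}$: $Y_\ell$, $W_{\ell,i}$ if $i\ge1$, and one adder. The adder is $W_{\ell,i+1}$ if $i<L$, and otherwise the $A$ operator of $\ell$.
- For $z$: the $W$ operators.

In the first four cases, every two of the listed operators are joined by an arrow. This proves the first claim.

For a player $\ell$, let $seq(\ell)$ consist of its $A$ operator in $\Sigma$, if any, followed by $Y_\ell$. For any other vertex $v$, at most one of $v0$ and $v1$ is named. Let $u$ be that one, or $v0$ if neither is named, and put

$$seq(v)=seq(u),\ X_u,\ seq(\bar u),\ X_{\bar u},\ Y_v .$$

Take $\sigma$ followed by $seq(\varepsilon)$, and restrict this sequence to $\Sigma$. If $A^b_{\ell,u}\in\Sigma$, then $\bar u$ is a prefix of $\ell$, so this operator lies in $seq(\bar u)$ and follows $X_u$. The other arrows hold directly by construction. *Q.E.D.*

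We next describe how to choose $A$ operators one at a time, without knowing the order in which players will be presented. A player is *finished* once an $A$ operator has been chosen for it. When an unfinished player $\ell$ is presented, we name *the longest rival of $\ell$ that is a prefix of an unfinished player*.

**Rival Lemma:** This choice is possible unless $\ell$ is the only unfinished player. The vertices named in this way have pairwise different parents.

**Proof:** Every player other than $\ell$ has exactly one rival of $\ell$ as a prefix. This gives the first claim.

Suppose that $u$ is named for $\ell$. Every other player with prefix $\bar u$ extends a rival of $\ell$ longer than $u$, and so is already finished. Once $\ell$ is finished, no unfinished player has prefix $\bar u$. Hence $\bar u$ cannot be named later. Nor can $u$, since it is a rival only of players with prefix $\bar u$. *Q.E.D.*

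**Proof of part 2:** Fix a goal selection rule. For each shuffle $\sigma$ and each $\beta\in\{0,1\}^{N-1}$, we follow a branch of UA's tree on which the following invariant holds.

> (†) The library steps are instances of distinct operators, which form an admissible set. Dependent library steps are ordered according to the arrows and $\sigma$.

We first determine the possible goals of such a plan. The proposition $z$ is always true. Every precondition $t_u$ is true, since it has at most one deleter, which follows $X_u$ if both are present. The precondition $q_{\ell,i}$ of $W_{\ell,i}$ is true, since no other step deletes it.

The remaining preconditions are the $h_v$, the $g_u$, and the $q_{\ell,i}$ at $Y_\ell$. Each is true if a library step that adds it is present, because that step comes before the step that needs it and after any deleter. So every goal is of one of these three kinds, and no library step in the plan adds it. Also, for $i\ge1$, the proposition $q_{\ell,i}$ can be a goal only if $W_{\ell,i}$ is present.

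We answer the selected goal with an operator as follows.

- For $h_v$, use $Y_v$. For $g_u$, use $X_u$. For $q_{\ell,i}$ with $i<L$, use $W_{\ell,i+1}$.
- For $q_{\ell,L}$, stop if $\ell$ is the only unfinished player. Otherwise use $A^b_{\ell,u}$, where $u$ is chosen as in the Rival Lemma and $b$ is the next unused bit of $\beta$.

The enlarged set of operators is admissible, by the Rival Lemma. Order it by the Schedule Lemma. The restriction of this order to the old steps agrees with the current plan on all dependent pairs. By Extension Lemma (c), it is a linearization of that plan.

The new step precedes the step that needs it, either by an arrow or because that step is final. It also follows the last deleter, which is either the initial step or a step $W_{\ell,i}$ with an arrow to it. By Extension Lemma (b), the order is a linearization of some child. That child satisfies (†), by Extension Lemma (a), and we move to it.

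Each move uses a new operator, so the process ends. Since the problem is unsolvable, there is always a goal, and the process can end only at the stopping case. By then all $N-1$ bits of $\beta$ have been used. For every player $\ell$, the goal $q_{\ell,L}$ has been selected, so $W_{\ell,L},\dots,W_{\ell,1}$ are all present. They are all dependent through $z$, so the last plan orders the $NL$ steps of type $W$ exactly as $\sigma$ does.

Different shuffles therefore lead to different plans. For a fixed shuffle, two bit strings lead along the same branch until they first differ, and then give the same player different $A$ operators. Hence we reach $2^{N-1}(NL)!/(L!)^N$ different plans. Each contains $Y_\varepsilon$ and has length at most $(2N-1)+(2N-2)+NL+(N-1)<N(L+5)$. *Q.E.D.*

### A.5 Proof of the Divergence Theorem

Under the rule given in Section 5, TO first inserts the $m$ steps $Use_i$ in some order. It then selects $p$ at the earliest of them. The only child places $Make$ in front, and is a solution.

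Now fix any rule for UA. Call a plan *spoiled* if some $Use$ step precedes a $Make$ step. A solution extending such a plan would need a second $Make$, before that $Use$. But in an executable sequence exactly one of $r$ and $r'$ holds until the first $Make$. Afterwards neither holds, and neither can be restored. Thus no solution extends a spoiled plan.

Every proposition has an adder in the library, so there are no dead ends either. The subtree below a spoiled plan therefore has no leaves, and is infinite.

Until the rule first selects $p$, each plan has a single child, and the $Use$ steps are mutually unordered. Suppose that $j\ge1$ of them are present when $p$ is selected. The new $Make$ precedes one of them, and may be ordered either way against each of the other $j-1$. There are $2^{j-1}$ children, and exactly one is not spoiled.

In that child, the only goals are the remaining $m-j$ propositions $g_i$. Each of them, when selected, produces two children, with $Use_i$ before or after $Make$. Exactly one is not spoiled. After the last of these goals, the unspoiled plan is a solution. A random descent thus succeeds with probability $2^{-(j-1)}2^{-(m-j)}=2^{1-m}$. For $m\ge2$ the tree contains a spoiled plan, so it is infinite. *Q.E.D.*

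### A.6 Proof of the Least-Commitment Theorem

The claims for TO and UA are the case $L=0$ of the Tournament Theorem. For MT or a causal-link planner, fix a selection rule and $\beta\in\{0,1\}^{N-1}$. We follow a branch on which:

- the library steps are instances of distinct operators, which form an admissible set;
- every ordering between library steps follows from the arrows among them;
- each library step is ordered before the unique step that requires its added condition, and is linked to it if the planner uses links; and
- every other link supplies some $t_u$ from the initial step.

By the Schedule Lemma, adding an arrow between steps of such a plan is always consistent. No proposition has two adders in the plan, and only the $t_u$ have deleters, at most one each. The selected goal or flaw is therefore of one of three kinds.

1. *A precondition $h_v$, $g_u$, or $q_{\ell,0}$ with no adder in the plan.* Stop, or choose a new step, exactly as in Appendix A.4. The ordering added is an arrow or involves the initial or final step. MT adds no further ordering, because the proposition has no deleter.

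2. *A precondition $t_u$.* Achieve it from the initial step. A causal-link planner simply adds a link. MT can select this precondition only at $X_u$, and only when some $A^b_{\ell,u}$ is present and not yet ordered after $X_u$. Take the alternative that adds the arrow $X_u\to A^b_{\ell,u}$.

3. *A threat.* It must come from some $A^b_{\ell,u}$, against the link that supplies $t_u$ to $X_u$. Repair it with the same arrow.

Each move preserves the four conditions and adds a new step, link, or ordering. There are finitely many of these, so the process ends. The planners are sound and the problem is unsolvable, so a goal or flaw always remains. The process therefore ends at the stopping case, after all $N-1$ bits of $\beta$ have been used. As in Appendix A.4, different bit strings lead to different plans, so the tree has at least $2^{N-1}$ nodes. *Q.E.D.*
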